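\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Loss}{\mathcal{L}(\mu_T)}
\newcommand{\eMC}{\epsilon_{\mathrm{MC}}}

\title{A Short Proof of the Terminal MSE Bound for\\
Active Learning Under Self-Induced Boltzmann Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of actively learning a Gaussian process $f$ when the
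error is weighted by the Boltzmann distribution of $f$ itself. Qing, Moss and
Sachs proved a high-probability bound on the terminal mean squared error of two
algorithms for this problem, \texttt{AB-SID-iVAR} and \texttt{TS-SID-iVAR}.
Their proof controls the prediction error uniformly over the domain, using
sample-path Lipschitz estimates and a discretization. We give a short,
self-contained proof that needs no uniform control. By Jensen's inequality, the
ratio of the terminal error to the variance threshold of any round is at most an
average of terms $Z^2e^{\lambda G}$, with $Z$ and $G$ scalar Gaussians. Markov's
inequality then bounds this average. One argument covers both algorithms and
both finite and continuous domains. It gives the original theorem with its stated
constants, and in fact a smaller bound, with no discretization term and no
stationarity or differentiability assumption on the kernel.
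\end{abstract}

\section{Introduction}

Active learning chooses where to evaluate an expensive function so that a
surrogate becomes accurate where it will be used. Sometimes the function itself
determines that region. A potential energy surface, for example, is used mostly
at configurations of low energy. \citet{qing2026} formalized this as
\emph{active learning under a self-induced distribution} (SIDAL). The unknown
$f$ is a Gaussian process (GP), and the mean squared error (MSE) is weighted by
$P_f\propto e^{\lambda f+b}$. Their main result, Theorem~4.1, bounds the MSE of
two algorithms after $T$ queries with high probability.

The obstacle is the partition function of $P_f$, which depends on every value of
$f$. \citet{qing2026} handle it with a confidence band that holds at all inputs
at once. On a continuous domain, the band comes from a grid and a Lipschitz
estimate for the posterior residual. That estimate rests on tail bounds for
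suprema of derivative processes and on Slepian's inequality
\citep{ghosal2006,takeno2025}. The band then supports two or three successive
density-ratio bounds, depending on the algorithm. We know of no other proof of
the theorem. Appendix~\ref{app:related} discusses related work and the origin of
each idea we use.

\paragraph{Contributions.}
The MSE and the partition function are both averages over the domain, and
averages can be controlled from the law of the integrand at one point at a time.
We use this observation as follows.
\begin{itemize}
\item We compare the terminal MSE directly with the weighted variance of an
earlier round (Section~\ref{sec:setting}). This replaces the Lipschitz estimate,
the grid, the confidence band and the chain of density ratios.
\item We deduce the main theorem of \citet{qing2026} at full strength, from a
smaller bound under weaker assumptions (Theorem~\ref{thm:main} and
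Corollary~\ref{cor:original}). The complete proof is in
Appendices~\ref{app:tail}--\ref{app:main}. Beyond the basic formulas of GP
regression, it uses only the inequalities of Jensen, Markov and
Azuma--Hoeffding.
\item As by-products, we obtain their faster convergence rate with a single Monte
Carlo sample per round (Corollary~\ref{cor:rate}), and their posterior-averaged
guarantee (Theorem~\ref{thm:avg}).
\end{itemize}

\section{Preliminaries}

\subsection{Gaussian Processes}

Let $f\sim\mathcal{GP}(0,k)$ on a domain $\X$. In round $t=1,\dots,T$, the
learner chooses $x_t$ using past observations and its own random draws. It then
observes $y_t$, which is $f(x_t)$ plus independent $\mathcal N(0,\tau^2)$ noise
with $\tau>0$. Write $\D_t=\{(x_i,y_i)\}_{i\le t}$, and let $\F_t$ be the
$\sigma$-algebra of everything the learner has observed or drawn by the end of
round $t$. Given $\F_t$, the function $f$ is a GP with mean and covariance
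\[
\mu_t(x)=\mathbf k_t(x)^\top(K_t+\tau^2I)^{-1}\mathbf y_t,\qquad
k_t(x,x')=k(x,x')-\mathbf k_t(x)^\top(K_t+\tau^2I)^{-1}\mathbf k_t(x'),
\]
where $\mathbf k_t(x)=(k(x,x_i))_{i\le t}$, $K_t=(k(x_i,x_j))_{i,j\le t}$ and
$\mathbf y_t=(y_i)_{i\le t}$. The variance $\sigma_t^2(x)=k_t(x,x)$ is
non-increasing in $t$. The maximum information gain is
$\gamma_T=\max_{x_1,\dots,x_T}\frac12\log\det(I+\tau^{-2}K_T)$.

We write $Q[\phi]=\int\phi\,dQ$ for an average over inputs. The symbols $\E$ and
$\Pr$ refer to the randomness of $f$, the noise and the learner.

\subsection{Regularity Assumptions}

\begin{assumption}[Domain and Kernel]\label{ass:kernel}
The domain $\X$ is either finite, with counting measure, or a compact subset of
$\mathbb R^d$ of positive volume, with Lebesgue measure. The kernel is continuous
and $0<k(x,x)\le1$ for all $x$.
\end{assumption}

Continuity lets us take all processes to be jointly measurable, so that Fubini's
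theorem applies. \citet{qing2026} assume a stationary, four times differentiable
kernel with $k(x,x)\le1$. Every such kernel satisfies
Assumption~\ref{ass:kernel} except $k\equiv0$, for which the MSE is zero.

Since $\tau>0$, posterior variances stay positive, and we can define the
\emph{standardized terminal error}
\[
z(x)=\frac{f(x)-\mu_T(x)}{\sigma_T(x)}.
\]
For each $x$, the variable $z(x)$ is $\mathcal N(0,1)$ given $\F_T$. It is
therefore also $\mathcal N(0,1)$ given any earlier $\F_{t-1}$.

\begin{lemma}[Information Gain Bound; {\citealp[Lemmas~5.3--5.4]{srinivas2010}}]
\label{lem:info}
Let $C_1=2/\log(1+\tau^{-2})$. Every query sequence satisfies
$\sum_{t=1}^T\sigma_{t-1}^2(x_t)\le C_1\gamma_T$. In particular, taking $x_1=x$
gives $k(x,x)\le C_1\gamma_T$ for all $x$.
\end{lemma}

Indeed, $\det(I+\tau^{-2}K_T)=\prod_t(1+\tau^{-2}\sigma_{t-1}^2(x_t))$, and
$y\le\frac{C_1}{2}\log(1+\tau^{-2}y)$ on $[0,1]$ by concavity.

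\section{Problem Setting and Performance Analysis}\label{sec:setting}

\begin{assumption}[Boltzmann Weights]\label{ass:target}
A real number $\lambda\neq0$ and a bounded measurable function
$b:\X\to\mathbb R$ are given. For a function $g$, let $P_g$ be the probability
measure on $\X$ with density proportional to $e^{\lambda g+b}$. The target
distribution is $P_f$.
\end{assumption}

Assumptions~\ref{ass:kernel} and~\ref{ass:target} are in force throughout. The
partition function of $P_f$ has finite mean, so it is almost surely finite. The
quantity to be bounded is the terminal MSE
\[
\Loss=P_f\big[(f-\mu_T)^2\big]=P_f\big[z^2\sigma_T^2\big].
\]
The results of this section hold for every query rule.

A uniform band $|Z|,W\le s$ would give $Z^2e^{aW}\le s^2e^{as}$ everywhere. The
first lemma obtains the same bound for an average of such terms, with the failure
probability of a one-point estimate.

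\begin{lemma}[Averaged Gaussian Tail]\label{lem:tail}
Let $\pi$ be a fixed probability measure. Let $Z,W$ be jointly measurable random
functions such that, for each $u$, both $Z(u)$ and $W(u)$ are centered Gaussian
with variance at most $1$. Their dependence is arbitrary. If $s\ge2$ and
$0\le a\le s/2$, then
\[
\Pr\big(\pi[Z^2e^{aW}]>s^2e^{as}\big)\le3e^{-s^2/2}.
\]
\end{lemma}

Jensen's inequality in the form $1/Q[e^{\phi}]\le Q[e^{-\phi}]$ bounds the
reciprocal of a partition function by another average. With
Lemma~\ref{lem:tail}, this gives the central estimate.

\begin{lemma}[Terminal MSE to Single-Round Variance Bound]\label{lem:round}
Fix $1\le t\le T$ and $s\ge\max\{2,6|\lambda|\}$. Let $g$ be either $\mu_{t-1}$
or a posterior sample $\tilde f_{t-1}$, that is, an independent copy of $f$ given
$\F_{t-1}$. With probability at least $1-3e^{-s^2/2}$,
\[
\Loss\le s^2e^{3|\lambda|s}\,P_g[\sigma_{t-1}^2].
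\]
\end{lemma}

When $|\lambda|$ is too large for Lemma~\ref{lem:round}, the prefactor in the
theorem already exceeds $T/\delta$. A bound that ignores the learner's progress
is then enough.

\begin{lemma}[Crude MSE Bound]\label{lem:crude}
Almost surely, $\E[\Loss\mid\F_T]\le4(1+4\lambda^2)\,C_1\gamma_T$.
\end{lemma}

\section{Methodology}

\subsection{The Algorithms}

In round $t$, the algorithms of \citet{qing2026} form a surrogate
$\tilde p_{t-1}$ for $P_f$:
\[
\texttt{AB-SID}:\quad
\tilde p_{t-1}\propto e^{\lambda^2\sigma_{t-1}^2/2}P_{\mu_{t-1}},
\qquad\qquad
\texttt{TS-SID}:\quad \tilde p_{t-1}=P_{\tilde f_{t-1}},
\]
where $\tilde f_{t-1}$ is a fresh posterior sample. They estimate the variance
threshold $v_t=\tilde p_{t-1}[\sigma_{t-1}^2]$ by
$\hat v_t=\frac1M\sum_{i=1}^M\sigma_{t-1}^2(x_t^{(i)})$, using $M$ fresh
independent draws $x_t^{(i)}\sim\tilde p_{t-1}$. Exact computation means
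$\hat v_t=v_t$, and we denote it by $M=\infty$. The query minimizes an integrated
look-ahead variance (iVAR) subject to
\begin{equation}\label{eq:rule}
\sigma_{t-1}^2(x_t)\ge\hat v_t .
\end{equation}
Like the original theorem, our results hold for any choice of $x_t$ that
satisfies \eqref{eq:rule}.

\subsection{Theoretical Analysis}

\paragraph{High-Probability Guarantee.}
For $T\ge1$ and $\delta\in(0,1)$, set
\[
\beta=2\log\frac{4(T+1)}{\delta},\qquad
V=\frac{C_1\gamma_T}{T}+\sqrt{\frac{\log(4/\delta)}{2MT}} .
\]

\begin{theorem}[High-Probability Terminal MSE Bound]\label{thm:main}
Under Assumptions~\ref{ass:kernel} and~\ref{ass:target}, run \texttt{AB-SID} or
\texttt{TS-SID} with queries satisfying \eqref{eq:rule}. With probability at
least $1-\delta$,
\[
\Loss\le\beta\,e^{4|\lambda|\sqrt\beta}\,V .
\]
\end{theorem}

The original bound uses the following constants. Let $\kappa=1$ for
\texttt{AB-SID} and $\kappa=2$ for \texttt{TS-SID}.
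\citet[Appendix~C.5]{qing2026} apply their confidence band with failure
probability $\delta/(2\kappa(T+1))$, which gives
\[
\beta_T=
\begin{cases}
2d\log(Tdr+1)+2\log\big(4\kappa(T+1)/\delta\big)
  &\text{for continuous }\X\subset[0,r]^d,\\[2pt]
2\log\big(2\kappa|\X|(T+1)/\delta\big)&\text{for finite }\X.
\end{cases}
\]
Their Monte Carlo error is
$\eMC=\frac{2\log(4/\delta)}{3T}+\sqrt{\frac{\log(4/\delta)}{2MT}}$, or $0$ under
exact computation. Their discretization error is a number $\epsilon_T\ge0$ whose
value plays no role here.

\begin{corollary}[Theorem~4.1 of \citealp{qing2026}]\label{cor:original}
In the setting of Theorem~\ref{thm:main}, with probability at least $1-\delta$,
\[
\Loss\le e^{2(\kappa+2)|\lambda|(\beta_T^{1/2}+\epsilon_T)}
\left(\frac{C_1\beta_T\gamma_T}{T}+\beta_T\eMC
+2\beta_T^{1/2}\epsilon_T+\epsilon_T^2\right).
\]
\end{corollary}

Theorem~\ref{thm:main} thus lowers the coefficient in the exponent from $6$ or
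$8$ to $4$ and removes $\epsilon_T$. Its bound depends on the domain and the
kernel only through $\gamma_T$.

For polylogarithmic $\gamma_T$, \citet[Corollary~4.2]{qing2026} obtain the rate
$T^{-1/2+\epsilon}$ for constant $M$ and $T^{-1+\epsilon}$ for $M=\Omega(T)$. The
faster rate holds for every $M$.

\begin{corollary}[Convergence Rate]\label{cor:rate}
Theorem~\ref{thm:main} remains true with $V$ replaced by
$\frac{2C_1\gamma_T}{T}+\frac{2\log(4/\delta)}{MT}$. If
$\gamma_T=\mathcal O((\log T)^q)$ for some $q\ge0$, then for fixed $\lambda$ and
$\delta$ the resulting bound is $\mathcal O(T^{-1+\epsilon})$ for every
$\epsilon>0$, even when $M=1$.
\end{corollary}

\paragraph{Average Guarantee.}
The same comparison bounds the posterior mean of the MSE.

\begin{theorem}[Posterior-Averaged Terminal MSE Bound]\label{thm:avg}
In the setting of Theorem~\ref{thm:main}, with probability at least $1-\delta$,
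\[
\E[\Loss\mid\D_T]\le e^{2\lambda^2}(1+4\lambda^2)\,e^{3|\lambda|\sqrt\beta}\,V .
\]
\end{theorem}

This recovers Theorem~4.3 of \citet{qing2026}, which has the exponent
$2(1+\kappa)|\lambda|(\beta_T^{1/2}+\epsilon_T)$ in place of
$3|\lambda|\sqrt\beta$, and $C_1\gamma_T/T+\eMC$ in place of $V$.

\section{Conclusions}

The high-probability guarantee for SIDAL does not require uniform control of the
prediction error. Once the partition functions are bounded by averages, scalar
Gaussian moments relate the terminal MSE to each round's variance threshold, and
the information gain bounds the sum of the thresholds. This proves the theorem of
\citet{qing2026} for both algorithms at once, with a smaller bound and for a
larger class of kernels. Appendix~\ref{app:limits} lists the limitations.

\appendix

\section{Related Works}\label{app:related}

The closest work is \citet{qing2026}, to whom the problem, the algorithms and
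Corollary~\ref{cor:original} are due. We assume none of their lemmas, but we
reuse three of their ideas. First, their Lemma~3.4 treats the partition function
by Jensen's inequality and a Gaussian moment calculation. They do this for the
posterior-averaged MSE at the final round, and both of their theorems still use
the uniform band to pass between rounds. Second, their Lemma~C.3 observes that
the \texttt{AB-SID} tilt can only raise the threshold. Third, the same lemma
treats the Monte Carlo errors as a martingale. What we add is the direct
comparison \eqref{eq:key} between the realized terminal MSE and an earlier round,
together with the estimates that turn it into a high-probability bound for all
$\lambda$.

The constraint \eqref{eq:rule} appears, for a different target distribution, in
\citet{takeno2025}. They combine it with the monotonicity of the variance and the
information gain bound of \citet{srinivas2010}, as we do. Their analysis of
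randomized queries uses a multiplicative bound on sums of conditional means
\citep[Lemma~3]{kirschner2018}, and Corollary~\ref{cor:rate} borrows that idea.
Lemma~\ref{lem:tail} combines Chernoff's method with Jensen's inequality. The
proof of Lemma~\ref{lem:crude} is a form of the Donsker--Varadhan change of
measure, which \citet{russo2020} use to bound the error at a data-dependent
index.

Measures with a random log-density also arise in Bayesian inverse problems.
\citet{stuart2018} use Jensen's inequality to bound moments of the normalizing
constant of a GP-approximated posterior, and \citet{lie2018} treat general random
log-likelihoods. \citet{helin2023} study designs for posterior-weighted error,
and \citet{cai2024} study estimation of the normalizing constant itself.
\citet{roy2026} also avoid discretization, by other means, in a bound on the
expected frequentist regret of GP Thompson sampling.

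\section{Theoretical Analysis}\label{app:proofs}

\subsection{Lemma~\ref{lem:tail}}\label{app:tail}

\begin{proof}
Let $Y=\max\{|Z|,W\}$ and $R=e^{s(Y-s)}$. Put $\theta=a/s+2/s^2$, which lies in
$(0,1]$. Since $0\le Y\le se^{Y/s-1}$,
\[
Z^2e^{aW}\le Y^2e^{aY}\le s^2e^{as}e^{(a+2/s)(Y-s)}=s^2e^{as}R^\theta .
\]
By concavity, $\pi[Z^2e^{aW}]\le s^2e^{as}\,\pi[R]^\theta$. It therefore suffices
to bound $\Pr(\pi[R]>1)$. At each point $u$,
\[
\E R(u)\le e^{-s^2}\,\E\big[e^{sZ(u)}+e^{-sZ(u)}+e^{sW(u)}\big]\le3e^{-s^2/2}.
\]
Markov's inequality and Fubini's theorem give
$\Pr(\pi[R]>1)\le\E\,\pi[R]\le3e^{-s^2/2}$.
\end{proof}

\subsection{Lemma~\ref{lem:round}}\label{app:round}

\begin{proof}
Condition on $\F_{t-1}$. This fixes the probability measures $Q=P_{\mu_{t-1}}$
and $\nu\propto\sigma_{t-1}^2Q$. Put $h=f-\mu_{t-1}$ and
$\tilde h=g-\mu_{t-1}$, so that $P_f\propto e^{\lambda h}Q$ and
$P_g\propto e^{\lambda\tilde h}Q$. Using $\sigma_T\le\sigma_{t-1}$, and then
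Jensen's inequality on each denominator,
\begin{equation}\label{eq:key}
\begin{aligned}
\frac{\Loss}{P_g[\sigma_{t-1}^2]}
\le\frac{P_f[z^2\sigma_{t-1}^2]}{P_g[\sigma_{t-1}^2]}
&=\frac{\nu[z^2e^{\lambda h}]}{Q[e^{\lambda h}]}\cdot
  \frac{Q[e^{\lambda\tilde h}]}{\nu[e^{\lambda\tilde h}]}\\
&\le\nu[z^2e^{\lambda h}]\;Q[e^{-\lambda h}]\;Q[e^{\lambda\tilde h}]\;
  \nu[e^{-\lambda\tilde h}]
=\pi\big[Z^2e^{\lambda G}\big].
\end{aligned}
\end{equation}
Here $\pi=\nu\otimes Q\otimes Q\otimes\nu$, and for $u\in\X^4$,
\[
Z(u)=z(u_1),\qquad G(u)=h(u_1)-h(u_2)+\tilde h(u_3)-\tilde h(u_4).
\]
Each $Z(u)$ is standard normal. The processes $h$ and $\tilde h$ are independent
centered GPs with pointwise variance at most $1$, where $\tilde h=0$ if
$g=\mu_{t-1}$. So $G(u)$ is centered Gaussian with variance at most $4+4<9$.
Apply Lemma~\ref{lem:tail} with $W=\operatorname{sgn}(\lambda)\,G/3$ and
$a=3|\lambda|\le s/2$.
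\end{proof}

\subsection{Lemma~\ref{lem:crude}}\label{app:crude}

\begin{proof}
Condition on $\F_T$, and now put $Q=P_{\mu_T}$ and $h=f-\mu_T$. Since
$|h|\le|z|$, we have $\lambda h\le z^2/8+2\lambda^2$. Two applications of
Jensen's inequality give
\[
\tfrac18P_f[z^2]-2\lambda^2
\le\log P_f\big[e^{z^2/4-\lambda h}\big]
=\log\frac{Q[e^{z^2/4}]}{Q[e^{\lambda h}]}
\le\log Q[e^{z^2/4}]-\lambda Q[h].
\]
For each $x$, we have $\E e^{z(x)^2/4}=\sqrt2$ and $\E h(x)=0$. The right side
thus has mean at most $\log\sqrt2<\frac12$, so $P_f[z^2]$ has mean at most
$4+16\lambda^2$. Finally, $\Loss\le C_1\gamma_T\,P_f[z^2]$, because
$\sigma_T^2(x)\le k(x,x)\le C_1\gamma_T$ by Lemma~\ref{lem:info}.
\end{proof}

\subsection{Theorem~\ref{thm:main} and Corollary~\ref{cor:original}}
\label{app:main}

We use the Azuma--Hoeffding inequality \citep{hoeffding1963,azuma1967} in the
following form. Let $\xi_1,\dots,\xi_n\in[0,1]$ be adapted to a filtration, and
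let $m_j$ be the conditional mean of $\xi_j$ given the past. Then, for $\ell>0$,
$\frac1n\sum_j(m_j-\xi_j)\le\sqrt{\ell/(2n)}$ with probability at least
$1-e^{-\ell}$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $s=\sqrt\beta$. Then $e^{s^2/2}\ge4T/\delta$, and $s>2$ because
$\beta>2\log8>4$.

\emph{Case $6|\lambda|\le s$.}
Each of the $MT$ sampled values $\sigma_{t-1}^2(x_t^{(i)})$ lies in $[0,1]$ and
has mean $v_t$ given everything observed or drawn before it. Also
$\sum_t\hat v_t\le C_1\gamma_T$, by \eqref{eq:rule} and Lemma~\ref{lem:info}.
Azuma--Hoeffding gives, with probability at least $1-\delta/4$,
\begin{equation}\label{eq:budget}
\frac1T\sum_{t=1}^Tv_t
\le\frac1T\sum_{t=1}^T\hat v_t+\sqrt{\frac{\log(4/\delta)}{2MT}}\le V .
\end{equation}
Under exact computation, \eqref{eq:budget} holds surely.

Take $g=\tilde f_{t-1}$ for \texttt{TS-SID} and $g=\mu_{t-1}$ for
\texttt{AB-SID}. In both cases $m:=P_g[\sigma_{t-1}^2]\le v_t$. For
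\texttt{TS-SID} this is an equality. For \texttt{AB-SID}, the difference $v_t-m$
is a positive multiple of
$P_g\big[(\sigma_{t-1}^2-m)(e^{\lambda^2\sigma_{t-1}^2/2}-e^{\lambda^2m/2})\big]$,
whose integrand is nonnegative. By Lemma~\ref{lem:round} and a union bound over
rounds, with probability at least $1-3Te^{-s^2/2}\ge1-3\delta/4$,
\[
\Loss\le\beta e^{3|\lambda|s}\,v_t\qquad\text{for all }t\le T .
\]
Average over $t$ and apply \eqref{eq:budget}.

\emph{Case $6|\lambda|>s$.}
Now $4T/\delta\le e^{s^2/2}\le e^{3|\lambda|s}$. Since $1+y^2\le e^y$ for
$y\ge0$, also $1+4\lambda^2\le e^{2|\lambda|}\le e^{|\lambda|s}$. By
Lemma~\ref{lem:crude} and Markov's inequality, with probability at least
$1-\delta$,
\[
\Loss\le(1+4\lambda^2)\cdot\frac{4T}{\delta}\cdot\frac{C_1\gamma_T}{T}
\le e^{4|\lambda|s}\,V\le\beta e^{4|\lambda|s}\,V. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:original}]
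If $\X$ has at least two points, then $\beta\le\beta_T$, $4\le2(\kappa+2)$ and
$V\le C_1\gamma_T/T+\eMC$. The claim then follows from Theorem~\ref{thm:main}. If
$\X$ is a single point, then $\Loss=z^2\sigma_T^2$. Here
$\sigma_T^2\le C_1\gamma_T/T$ by Lemma~\ref{lem:info}, and
$\Pr(z^2>\beta_T)\le2e^{-\beta_T/2}\le\delta$.
\end{proof}

This completes the proof of the main theorem. The rest of this appendix concerns
extensions.

\begin{remark}[Other Threshold Estimators]\label{rem:samplers}
The sampler enters only through \eqref{eq:budget}. \citet{qing2026} note that
their analysis extends beyond independent draws. It uses only that
$v_t-\hat v_t$ is conditionally centered, is at most $1$ in absolute value, and
has conditional variance at most $1/(4M)$. Under these conditions, the inequality
of \citet{freedman1975} states that
\[
\Pr\Big(\sum_t(v_t-\hat v_t)\ge y\Big)
\le\exp\Big(-\frac{y^2}{T/(2M)+2y/3}\Big),\qquad y>0 .
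\]
At $y=T\eMC$ the right side is at most $\delta/4$. Theorem~\ref{thm:main} then
holds with $V=C_1\gamma_T/T+\eMC$, so Corollary~\ref{cor:original} covers these
estimators too.
\end{remark}

\subsection{Corollary~\ref{cor:rate}}

\begin{proof}
On $[0,1]$ we have $e^{-y}\le1-y/2$. For a value $\xi$ sampled in round $t$, the
conditional mean of $e^{-\xi}$ is therefore at most $e^{-v_t/2}$. Iterating over
all $MT$ samples gives $\E\exp\big(M\sum_t(v_t/2-\hat v_t)\big)\le1$. By Markov's
inequality, with probability at least $1-\delta/4$,
\[
\frac1T\sum_tv_t\le\frac2T\sum_t\hat v_t+\frac{2\log(4/\delta)}{MT}
\le\frac{2C_1\gamma_T}{T}+\frac{2\log(4/\delta)}{MT}.
\]
Use this in place of \eqref{eq:budget}. The case $6|\lambda|>s$ needs only
$V\ge C_1\gamma_T/T$. The rate follows from
$\beta e^{4|\lambda|\sqrt\beta}=T^{o(1)}$.
\end{proof}

\subsection{Theorem~\ref{thm:avg}}

\begin{proof}
Let $s=\sqrt\beta$ and $C_\lambda=e^{2\lambda^2}(1+4\lambda^2)$. The law of $f$
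given $\F_T$ depends only on $\D_T$, so we may condition on $\F_T$ instead. If
$6|\lambda|>s$, then $4T\le e^{3|\lambda|s}$ and Lemma~\ref{lem:crude} gives the
claim.

Otherwise, fix $t$, choose $g$ as in the proof of Theorem~\ref{thm:main}, and use
the notation of Appendix~\ref{app:round}. Write $\lambda G=a\bar W+\lambda G'$,
where
\[
\bar W(u)=\E[W(u)\mid\F_T],\qquad G'(u)=(f-\mu_T)(u_1)-(f-\mu_T)(u_2).
\]
Given $\F_T$, the pair $(Z(u),G'(u))$ is centered Gaussian, with variances $1$
and $w^2\le4$ and covariance $c\in[-2,2]$. Tilting by $e^{\lambda G'(u)}$ shifts
the mean of $Z(u)$ to $\lambda c$ and preserves its variance. Hence
\[
\E\big[Z(u)^2e^{\lambda G'(u)}\mid\F_T\big]
=(1+\lambda^2c^2)e^{\lambda^2w^2/2}\le C_\lambda .
\]
Take the conditional mean of \eqref{eq:key}. Using $P_g[\sigma_{t-1}^2]\le v_t$
and concavity,
\[
\E[\Loss\mid\F_T]\le C_\lambda v_t\,\pi[e^{a\bar W}]
\le C_\lambda v_t\,e^{as}\,\pi\big[e^{s(\bar W-s)}\big]^{a/s}.
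\]
Conditional Jensen gives $\E[e^{s\bar W(u)}\mid\F_{t-1}]\le e^{s^2/2}$. By
Markov's inequality, $\pi[e^{s(\bar W-s)}]$ exceeds $1$ with probability at most
$e^{-s^2/2}\le\delta/(4T)$. Take a union bound over $t$, average over $t$, and
apply \eqref{eq:budget}.
\end{proof}

The comparison with Theorem~4.3 of \citet{qing2026} is the same as in the proof
of Corollary~\ref{cor:original}. On a one-point domain,
$\E[\Loss\mid\D_T]=\sigma_T^2\le C_1\gamma_T/T$ directly.

\section{Limitations and Future Work}\label{app:limits}

Like the original analysis, ours assumes a correctly specified GP prior and exact
posterior samples. It does not cover biased threshold estimates, such as those
from a Markov chain that has not mixed. It uses the acquisition rule only through
\eqref{eq:rule}, so it does not measure the benefit of the iVAR objective. The
prefactor remains exponential in $|\lambda|\sqrt\beta$, and we do not claim that
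its coefficient is optimal. Finding the right dependence on $\lambda$ for sharply
concentrated targets is a natural next step.

\end{document}
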